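# Learning Gaussian networks and causal effects from confounded groups under rank similarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that compare the networks of a treated and a control group usually require all confounders to be observed. We consider a binary treatment and Gaussian potential outcomes that are Markov to two Directed Acyclic Graphs (DAGs), and we replace this requirement by the strictly weaker condition of rank similarity: within each group, the standardized errors of the two potential outcomes have the same law. No instrument is used, and the dependence of the assignment on the errors is otherwise arbitrary. We determine the identified set exactly. At least one of the two precision matrices is always identified, and with a known common ordering so are both graphs, the targets and the Average Treatment Effect. The key is a rigidity theorem: if an invertible affine map applied to part of a Gaussian population leaves it Gaussian, the resulting law is that obtained by moving nobody or everybody. We then derive minimax rates without covariates. Assume a known ordering, comparable group sizes, bounded in-degrees, means and spectra, and boundedly many nodes whose weights or variances change. Then both graphs on $q$ nodes are recovered exactly from $e^{C/\beta}\log q$ observations, where $\beta$ is the smallest edge weight, and the exponential factor is unavoidable. For a constant effect on an outcome of variance at most one, with treated fraction $\alpha\le1/2$, uniformly consistent estimation is possible if and only if $n\alpha^2\to\infty$, and the minimax error is then $(\pi+o(1))/\sqrt{\log(n\alpha^2)}$.

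**MSC2020 subject classifications:** Primary 62D20; secondary 62H22, 62C20.

**Keywords and phrases:** Directed acyclic graphs, identifiability, minimax rates, unbalanced groups, unobserved confounding.

## 1. Introduction

A therapy can change both the levels of a set of proteins and the way they regulate one another. To learn these changes, one compares the networks of treated and untreated patients. Outside randomized trials, however, treatment is given for reasons that are only partly recorded. Selection on these reasons shifts means and creates dependencies within each group, so that a therapy with no effect can appear to act on every node.

Differences between DAGs and unknown intervention targets are learned in Wang et al. [21] and Squires et al. [18], with each group regarded as a random sample from its own regime. Peluso and Mira [15] place the problem in a Gaussian potential outcome model. They prove that the two graphs, up to Markov equivalence, and the Average Treatment Effect (ATE) are learned consistently from groups that are unbalanced in size and in observed covariates. They leave unobserved confounding open, and suggest that under a sensitivity model [19, 5] point estimates of the effects would give way to bounds.

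The point identification results known to us restrict the assignment or use additional variation. Normality has been combined with a probit assignment by Heckman [8], with choice of the larger outcome by Heckman and Honoré [9], and with parametric monotone missingness by Miao et al. [13]. Ma et al. [12] estimate a Gaussian mean at a logarithmic rate when selection probabilities are bounded away from zero. Cai et al. [1] give an identifiability criterion in terms of classes of outcome laws and propensity scores. Deterministic truncation is treated by Kontonis et al. [10] and, for causal discovery, by Qiu et al. [16], while Lee [11] recovers a Gaussian equivalence class when the variable driving selection is recorded for all candidates. Finally, Chernozhukov and Hansen [3] introduce rank similarity and use it together with an instrument, and a nonlinear dependence of the assignment on covariates can sometimes replace an instrument [6].

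We show that in the Gaussian model rank similarity is enough by itself. This condition holds whenever there is no hidden confounding. It also holds, for every assignment rule, in a structural causal model in which a unit keeps its errors under the intervention. The results above that concern a single selected sample do not need it, so they are not special cases of ours. What we remove is any restriction on the form or the strength of the selection.

The idea is that the units missing from the control group are those found in the treated group. Undoing the effect on the treated must therefore complete the controls to a Gaussian law, and we prove that there is essentially only one way to do so. This gives the exact identified set for arbitrary pairs of DAGs, and full identification under a known common ordering. A quantitative version gives minimax rates and exact recovery of sparse high-dimensional graphs, when the ordering is known, the groups are comparable and few structural equations change. For a constant effect we find the exact minimax constant at every degree of imbalance, and a threshold when the smaller group has about $\sqrt n$ units.

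Section 2 sets out the model and Section 3 states the results. Section 4 gives examples that delimit the assumptions, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Model development

### 2.1. Potential outcomes on two graphs

We observe $n$ independent copies of $(y,x,z)$, with outcome $y\in\mathbb R^q$, covariates $x\in\mathbb R^p$ and treatment $z\in\{0,1\}$. Group $k$ has $n_k$ units, and $y=y(z)$. As in [15], the potential outcomes satisfy

$$L_k^\top\{y(k)-B_k^\top x\}=D_k^{1/2}\varepsilon(k),\qquad \varepsilon(k)\mid x\sim N_q(0,I),\qquad k=0,1 .$$

Here $D_k$ is positive and diagonal, $L_k$ has unit diagonal, and for $i\neq j$ the weight $L_{k,ij}$ is nonzero exactly when $i\to j$ is in the DAG $\mathcal D_k$. The precision matrix is $\Omega_k=L_kD_k^{-1}L_k^\top$, and $ATE=(B_1-B_0)^\top\mathbb Ex$. We write

$$y(k)=G_k(\varepsilon(k)),\qquad G_k(\varepsilon)=B_k^\top x+A_k\varepsilon,\qquad A_k=L_k^{-\top}D_k^{1/2}.$$

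Node $j$ is a *structural target* if column $j$ of $L_k$, or the entry $D_{k,jj}$, depends on $k$. We say that the *ordering is known* if the model requires parents to have smaller labels than their children in both graphs, a usual setting for DAG-Wishart priors [2]. Each $A_k$ is then lower triangular with positive diagonal, and we call an affine map with such a linear part *triangular*.

Throughout, $0<\Pr(z=1\mid x)<1$ almost surely, and $x$ is not confined to a proper subspace. "No covariates" means $x=1$, and then $\mu_k$ denotes the mean of $y(k)$. We identify measures with their densities, write $\phi$ for the standard Gaussian law, and write $T\nu$ for the image of a measure $\nu$ under a map $T$.

### 2.2. Assignment mechanism

The following is a multivariate form of the condition in [3].

**Definition 2.1** (Rank similarity). The errors $\varepsilon(0)$ and $\varepsilon(1)$ have the same conditional law given $(x,z)$.

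Without hidden confounding, both conditional laws are $N_q(0,I)$. Definition 2.1 only asks that they be equal. It holds for any assignment if $\varepsilon(0)=\varepsilon(1)$, which is how counterfactuals are defined in a structural causal model [14]. More generally, it holds if $\varepsilon(k)=u+\eta_k$, where $z$ depends arbitrarily on a hidden vector $u$, and $\eta_0,\eta_1$ have a common law and are independent of $(x,u,z)$.

We assume rank similarity from now on. The realized error $\varepsilon=\varepsilon(z)$ then satisfies

$$\Pr(\varepsilon\in E\mid x)=\sum_k\Pr(\varepsilon(k)\in E,\,z=k\mid x)=\Pr(\varepsilon(0)\in E\mid x).$$

The model for the observations is therefore

$$y=G_z(\varepsilon),\qquad \varepsilon\mid x\sim N_q(0,I),\qquad \Pr(z=1\mid x,\varepsilon)=e(x,\varepsilon). \tag{1}$$

The *hidden propensity score* $e$ is an arbitrary measurable function with values in $[0,1]$. It may be discontinuous, and it may take the values zero and one. Every such function occurs, by taking $\varepsilon(0)=\varepsilon(1)$. A parameter is *identified* if it takes the same value in all representations (1) of the observed law.

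## 3. Theoretical properties: Identification, network recovery and group imbalance

We first prove a property of Gaussian laws and deduce the identified set from it. We then make the property quantitative, to obtain rates for graphs and effects. Last, we study unbalanced groups and a case where the parametric rate is attained.

**Proposition 1** (Gaussian rigidity). *Let $\gamma,\gamma'$ be nondegenerate Gaussian laws on $\mathbb R^q$, let $T$ be an invertible affine map, and let $\nu$ be a measure with $0\le\nu\le\gamma$. If*

$$\gamma-\nu+T\nu=\gamma', \tag{2}$$

*then $\gamma'=\gamma$ or $\gamma'=T\gamma$.*

*Proof.* See Section S.1. □

One might expect that moving a well-chosen half of the population could produce a Gaussian law halfway between $\gamma$ and $T\gamma$. Section S.4 shows that for a small translation this can be done with exponentially small error. By Proposition 1 it can never be done exactly, and this yields our main result.

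**Proposition 2** (Identified set). *For a covariate value $x$, let $\mathcal S_k$ be the group of invertible affine maps preserving the law of $y$ given $x$ and $z=k$. Invertible affine maps $(G_0',G_1')$ reproduce the law of $(y,z)$ given $x$, for some hidden propensity score, if and only if*

$$G_k'=S_kG_kO,\qquad k=0,1,$$

*with $S_k\in\mathcal S_k$ and $O$ orthogonal. One of $S_0,S_1$ can then be taken to be the identity. In particular, at least one of $\Omega_0,\Omega_1$ is identified. Moreover, for both $k=0$ and $k=1$:*

*(a) If the ordering is known, then $B_k$, $L_k$, $D_k$ and $\mathcal D_k$ are identified, whatever $e$ is.*

*(b) If the ordering is unknown but the model imposes $L_0=L_1$, then $B_k$ and $\Omega_k$ are identified, whatever $e$ is.*

*(c) With no restriction on the graphs, $B_k$ and $\Omega_k$ are identified if $\mathcal S_0$ and $\mathcal S_1$ are trivial for almost all $x$. Also, $\Omega_k$ is identified if the true score satisfies $\log\{e(1-e)\}=o(|\varepsilon|^2)$ as $|\varepsilon|\to\infty$, for almost all $x$.*

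*Proof.* See Section S.2. □

The matrix $O$ does not affect the laws of the potential outcomes, and the groups $\mathcal S_k$ are features of the observed distribution. Part (a) identifies the ATE, the targets and the set of added and deleted edges. In (b) and (c), if the model imposes faithfulness, $\Omega_k$ determines the Markov equivalence class of $\mathcal D_k$. The last condition in (c) covers logistic selection on the errors, of any strength. It concerns only the true mechanism: the competing explanations are unrestricted.

To pass to finite samples we need a stable version of Proposition 1. For a signed measure $\rho$ on $\mathbb R^m$, let $\|\rho\|_{\mathcal P}$ be the supremum of $|\rho(P)|$ over intersections $P$ of at most $2m$ half-spaces. This norm is invariant under invertible affine maps.

**Proposition 3** (Logarithmic stability). *Fix $m\geq1$, $\kappa>1$ and $\alpha_0\in(0,1/2)$. Let $Tx=Ax+b$ be triangular on $\mathbb R^m$ and let $\gamma'=N_m(\mu,\Sigma)$, with $\|A^{\pm1}\|,\|\Sigma^{\pm1}\|,|b|,|\mu|\le\kappa$. Let $0\le\nu\le\phi$ have mass in $[\alpha_0,1-\alpha_0]$. If $\|\phi-\nu+T\nu-\gamma'\|_{\mathcal P}\le\eta$ for some $\eta\in(0,1/2]$, then*

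$$\|A-I\|+\|\Sigma-I\|\le\frac{C}{\log(1/\eta)},\qquad |b|+|\mu|\le\frac{C}{\sqrt{\log(1/\eta)}},$$

*where $C$ depends only on $(m,\kappa,\alpha_0)$.*

*Proof.* See Section S.3. □

For $q\ge2$ and $d,s\ge1$, let $\mathcal M$ be the class of models (1), with no covariates and known ordering, in which:

- both graphs have in-degree at most $d$, and there are at most $s$ structural targets;
- the eigenvalues of $\Omega_k$ lie in $[1/\kappa,\kappa]$, and $\|\mu_k\|_\infty\le\kappa$;
- $\Pr(z=1)\in[\alpha_0,1-\alpha_0]$.

The treatment may change the mean of every node, and $e$ may depend on all $q$ errors. Below, $\|\cdot\|_\infty$ is the largest absolute entry.

**Proposition 4** (Minimax rates and exact recovery). *The following hold, with positive constants depending only on $(d,s,\kappa,\alpha_0)$.*

*(a) Let $n\ge C\log q$ and $\ell=\log(n/\log q)$. There is an estimator such that, under every model in $\mathcal M$, with probability at least $1-e^{-c\sqrt n}$,*

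$$\|\hat L_k-L_k\|_\infty+\|\hat D_k-D_k\|_\infty\le\frac C\ell\quad(k=0,1),\qquad \|\widehat{ATE}-ATE\|_\infty\le\frac C{\sqrt\ell}.$$

*(b) Suppose also that all nonzero weights have modulus at least $\beta\in(0,1]$, and that $n\ge e^{C/\beta}\log q$. On the same event, thresholding at $\beta/2$ recovers $\mathcal D_0$ and $\mathcal D_1$ exactly. It also recovers the structural targets if all nonzero changes of weights and variances have modulus at least $\beta$.*

*(c) For large $n$, every estimator of the ATE has error at least $c/\sqrt{\log n}$ with probability at least $1/3$ under some model in $\mathcal M$. The same is true of $L_k$, with error $c/\log n$. For small $\beta$, recovering the graphs with probability $2/3$, uniformly over the models in (b), requires $n\ge e^{c/\beta}$.*

*Proof.* See Section S.5. □

The rates in (a) are therefore minimax whenever $\log q\le n^{1-\delta}$ for a fixed $\delta>0$. For fixed signal strength, a number of units logarithmic in $q$ suffices, as in a randomized study. The price of arbitrary confounding is the exponential dependence on $1/\beta$.

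We turn to unbalanced groups, where a constant effect permits an exact answer. Let

$$y=\mu+\delta z+\sigma\varepsilon,\qquad \mu,\delta\in\mathbb R,\quad 0<\sigma\le1,\quad \Pr(z=1)=\alpha\le 1/2, \tag{3}$$

with $\varepsilon\sim N(0,1)$ and $e$ arbitrary. Up to scale, each coordinate of (1) has this form when there are no covariates and no structural targets, whatever the graph and its ordering.

Put $n_*=\min(n_0,n_1)$, $\hat N=n_*^2/n$ and $\tau^2=\log\hat N-2\log\log\hat N$. For a candidate effect $\delta'$, let $\psi_{\delta'}$ be the empirical characteristic function of the residuals $y_i-\delta'z_i$, centered at their sample mean. Retain $\delta'$ if

$$\psi_{\delta'}(t)\ne0\quad\text{and}\quad|\arg\psi_{\delta'}(t)|<\pi n_*/n\qquad\text{for all }t\in[0,\tau].$$

Let $\hat\delta$ be the midpoint between the infimum and the supremum of the retained values, and zero if this is undefined. The phase of a characteristic function is used in a related way for deconvolution by Delaigle and Hall [4].

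**Proposition 5** (Exact minimax error for unbalanced groups). *Let $\alpha=\alpha_n$ and $N=n\alpha^2$, and take suprema over the models (3) with this $\alpha$. If $N\to\infty$, then for every $c\in(0,1)$*

$$\sup\Pr\left(|\hat\delta-\delta|>\frac{(1+c)\pi}{\sqrt{\log N}}\right)\to0,\qquad \liminf_n\,\inf_{\tilde\delta}\,\sup\Pr\left(|\tilde\delta-\delta|>\frac{(1-c)\pi}{\sqrt{\log N}}\right)\ge\frac12,$$

*where the infimum is over all estimators. If $N\not\to\infty$, no estimator is uniformly consistent.*

*Proof.* See Section S.6. □

Without hidden confounding, consistency only needs both groups to grow [15, Proposition 3]. Here the smaller group must outgrow $\sqrt n$, because the gap it leaves in the larger group must be visible above the sampling noise of that group.

The least favourable mechanisms in these lower bounds vary with $n$. A fixed confounded mechanism can be much easier.

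**Proposition 6** (Parametric rate under confounding). *Fix $q$, and assume no covariates, a known ordering, and that $(G_0,G_1)$ lies in a known compact set of pairs of triangular maps. There is an estimator of $(G_0,G_1)$, not depending on $e$, whose error is $O_P(n^{-1/2})$ under every fixed model in which $z$ is not independent of the first error $\varepsilon_1$.*

*Proof.* See Section S.7. □

## 4. Examples

### 4.1. A spurious network

Let $y(0)=y(1)=\varepsilon$ and $z=\mathbf 1\{\sum_j\varepsilon_j>0\}$. In each group the covariance matrix is $I-\frac{2}{\pi q}\mathbf 1\mathbf 1^\top$, whose inverse has no zeros, and the group means differ at every node. A separate analysis of the two groups therefore points to complete graphs and to $q$ targets. With a known ordering, Proposition 2(a) shows that the only explanation of the form (1) is the true one: empty graphs and no effect. By Proposition 6, its parameters are estimated at rate $n^{-1/2}$.

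### 4.2. Role of the assumptions

*Rank similarity cannot simply be dropped.* Let $y(0)$ be independent of $(y(1),z)$, and let the subdensity of $y(1)$ on $\{z=1\}$ be half the minimum of two distinct Gaussian densities. Either of them can be the law of $y(1)$.

*The symmetries in Proposition 2 can change a graph.* Let $q=3$, let $G_0=G_0'$ be the identity, and let

$$G_1(\varepsilon)=(\varepsilon_1,\ \varepsilon_1+\varepsilon_2,\ \varepsilon_3),\qquad G_1'(\varepsilon)=(\varepsilon_1+\varepsilon_2,\ \varepsilon_2,\ \varepsilon_1+\varepsilon_2+\varepsilon_3).$$

The treated graphs are $1\to2$, with node 3 isolated, and $2\to1\to3$. The matrix $M=G_1'^{-1}G_1$ has eigenvalues $1$ and $e^{\pm i\pi/3}$, so $M^6=I$. Choose $e$ so that $e\phi=\frac12\min_jM^j\phi$. This measure is $M$-invariant, and the two models give the same observed law.

*The treatment must be binary.* Let $q=1$ and $z\in\{-1,0,1\}$, with $\Pr(z=\pm1\mid\varepsilon)=\frac12\min\{1,\phi(\varepsilon\pm1)/\phi(\varepsilon)\}$. This is a Metropolis step, so $\varepsilon'=\varepsilon+z$ is standard Gaussian. The outcome $y=\varepsilon=\varepsilon'-z$ has one representation with no effect and another with a nonzero effect.

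*Normality can be relaxed for a constant effect.* Suppose only that $y-\delta z$ has a finite mean and, once centered, a real positive characteristic function. This covers every integrable scale mixture of normals. If $\delta+\Delta$, with $\Delta\neq0$, had the same property, the two centered characteristic functions at $2\pi/\Delta$ would have ratio $e^{2\pi i\Pr(z=1)}$, which is not a positive number. Hence $\delta$ is identified.

## 5. Conclusions and further developments

For Gaussian potential outcomes and a binary treatment, rank similarity determines both outcome laws up to affine symmetries of the observed groups, and completely when the ordering is known. Hidden confounding then affects the attainable precision: in the classes studied, worst-case rates become logarithmic, and for a constant effect the smaller group must outgrow $\sqrt n$.

These rates call for caution in small studies. With the group sizes of the leukemia data in [15], $n=178$ and $n_1=64$, the leading term in Proposition 5 is about $1.8$ standard deviations. The worst-case guarantees also rely on fine features of the error law, and we have not studied their robustness to misspecification.

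Proposition 4 is a statistical result, and we do not claim an efficient algorithm for its estimator. Its extension to continuous covariates, to unboundedly many structural targets and to a vanishing treated fraction is open. It would also be useful to know whether a Normal-DAG-Wishart prior, combined with a nonparametric prior on $e$, attains the rates of Propositions 4 and 6 simultaneously.

## Supplementary Material

### S.1. Proof of Proposition 1

We use the complex form of Hardy's uncertainty principle [7], as given in [17, Lemma 2.1]. If $F$ is entire on $\mathbb C^q$, with $|F(\zeta)|\le Ce^{|\zeta|^2/2}$ everywhere and $|F(x)|\le Ce^{-|x|^2/2}$ on $\mathbb R^q$, then $F$ is a constant multiple of $\phi$.

Suppose $\gamma'\notin\{\gamma,T\gamma\}$. The mass $\alpha$ of $\nu$ then lies in $(0,1)$. Write $Tx=Ax+b$.

*Step 1: $T$ has a fixed point.* Otherwise $b$ is outside the range of $A-I$, so there is $v$ with $A^\top v=v$ and $\Delta=v\cdot b\ne0$. Then $v\cdot Tx=v\cdot x+\Delta$. By (2), the mean of $v\cdot x$ under $\gamma'$ exceeds its mean under $\gamma$ by $\alpha\Delta$. The function $\exp(2\pi i\,v\cdot x/\Delta)$ is $T$-invariant, so it has the same integral under $\gamma$ and $\gamma'$. Comparing the arguments of these two Gaussian characteristic functions gives $e^{2\pi i\alpha}=1$, which is impossible.

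*Step 2: an interlacing sequence.* For $j\in\mathbb Z$, put $f_{2j}=T^j\gamma$ and $f_{2j+1}=T^j\gamma'$. Consecutive terms are distinct Gaussian densities. From (2), $\gamma'\le\gamma+T\gamma$ and $T\gamma=T\nu+T(\gamma-\nu)\le\gamma'+T\gamma'$. Hence

$$f_j\le f_{j-1}+f_{j+1}\qquad\text{for all }j\in\mathbb Z. \tag{4}$$

For almost every $x$, all the polynomials $t\mapsto\log f_{j+1}(tx)-\log f_j(tx)$ are nonconstant. For such an $x$, call step $j$ *up* or *down* according as this polynomial tends to $+\infty$ or $-\infty$ when $t\to+\infty$. By (4), an up step is never followed by a down step.

*Step 3: the powers of $A$ are unbounded.* Suppose $\sup_{j\in\mathbb Z}\|A^j\|<\infty$. By Step 1 the powers of $T$ lie in a compact group, so $T^j$ tends to the identity along some sequence $j\to\infty$. The pair of coefficients of $t^2$ and $t$ in $\log f_j(tx)$ therefore returns arbitrarily close to each of its values, at arbitrarily late times.

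By Step 2, all sufficiently late steps have the same type, so this pair is eventually strictly monotone in the lexicographic order. Its first coordinate, being monotone and recurrent, is eventually constant. Its second coordinate is then strictly monotone and recurrent, a contradiction.

*Step 4: conclusion.* The problem is unchanged if $(\gamma,\gamma',T,\nu)$ is replaced by $(\gamma',\gamma,T^{-1},T\nu)$. We may thus assume $\sup_{j\ge0}\|A^j\|=\infty$ and, after an affine change of coordinates, $\gamma=\phi$.

Let $P_j$ be the precision matrix of $f_j$, so that $x^\top P_{-2j}x=|A^jx|^2$. A down step at $j$ implies $x^\top P_jx\le x^\top P_{j+1}x$, and an up step implies the reverse inequality. If $x$ has a down step, then all its earlier steps are down, and $\sup_{j\ge0}|A^jx|<\infty$. Such points lie in a proper subspace. So almost every $x$ has only up steps, and $P_{j+1}\preceq P_j$ for all $j$. In particular $A^\top A\succeq I$. Since $A$ is not orthogonal, $|\det A|>1$.

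Iterating $\nu=\gamma-\gamma'+T\nu$, and using $0\le T^j\nu\le f_{2j}\le C|\det A|^{-j}$, gives

$$\nu=\sum_{j\ge0}(-1)^jf_j\quad\text{almost everywhere.}$$

For $j\ge0$ we have $P_j\preceq I$, so for real $x$ and $w$

$$|f_j(x+iw)|=f_j(x)\,e^{w^\top P_jw/2}\le C|\det A|^{-j/2}e^{|w|^2/2}.$$

The series is thus an entire function bounded by $Ce^{|w|^2/2}$, and it lies between $0$ and $\phi$ on $\mathbb R^q$. Hardy's principle gives $\nu=\alpha\phi$. Then $f_1\ge T\nu=\alpha f_2$, although step 1 is up. This contradiction ends the proof. □

### S.2. Proof of Proposition 2

We first record a simple fact.

**(F)** Suppose an affine map preserves a nonzero finite measure with a density and finite second moments. Its linear part preserves the covariance matrix, and so is similar to an orthogonal matrix. If its eigenvalues are all positive, the linear part is $I$. Preservation of the mean then makes the map the identity.

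Fix $x$. Let $\nu_k$ and $\nu_k'$ be the subprobability laws of the error on $\{z=k\}$ in two representations. Then $\nu_0+\nu_1=\nu_0'+\nu_1'=\phi$ and $G_k\nu_k=G_k'\nu_k'$. With $M_k=G_k'^{-1}G_k$ we have $\nu_k'=M_k\nu_k$, and therefore

$$\phi-\nu_1+M_0^{-1}M_1\nu_1=M_0^{-1}\phi. \tag{5}$$

By Proposition 1, $M_k\phi=\phi$ for some $k$, so $M_k=O^{-1}$ with $O$ orthogonal. Thus $\nu_k'=O^{-1}\nu_k$, and subtracting from $\phi$ gives the same identity for the other group. For $l=0,1$, the map $S_l=G_l'O^{-1}G_l^{-1}$ consequently preserves $G_l\nu_l$, and $S_k$ is the identity. Conversely, any maps $S_lG_lO$ reproduce the observed law, with error $O^{-1}\varepsilon$ and the same $z$.

Suppose that some $S_0\in\mathcal S_0$ changed $G_0\phi$ and some $S_1\in\mathcal S_1$ changed $G_1\phi$. Then $(S_0G_0,S_1G_1)$ would be a representation changing both laws, contrary to what we just proved. So at almost every $x$ one of the two laws is identified. As $\Omega_k$ does not depend on $x$, one of the $\Omega_k$ is identified.

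(a) The map $O=M_k^{-1}$ is triangular and orthogonal, so $O=I$. Each $S_l$ is then triangular, and is the identity by (F). Hence $G_l'=G_l$ for almost all $x$, which determines $B_l$, $L_l$ and $D_l$.

(b) By symmetry, let $S_0$ be the identity, and let $S$ be the linear part of $S_1$. The matrices $\Lambda=A_0^{-1}A_1$ and $\Lambda'=A_0'^{-1}A_1'$ are positive and diagonal, and

$$A_0^{-1}SA_0=(O\Lambda'O^\top)\Lambda^{-1}.$$

A product of two positive definite matrices has positive eigenvalues, so $S_1$ is the identity by (F).

(c) The first assertion is immediate. For the second, $R=G_k^{-1}S_kG_k$ preserves $\nu_k$, so $e^{-o(|\varepsilon|^2)}\phi\le\nu_k\le R\phi$. The precision matrix of $R\phi$ is therefore at most $I$. By (F) its determinant is one, so it equals $I$. Hence $S_k$ preserves the covariance of $G_k\phi$. □

### S.3. Proof of Proposition 3

Write $\rho=\phi-\nu+T\nu-\gamma'$. If the four quantities to be bounded all vanish, there is nothing to prove. Otherwise define $r>0$ by

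$$r(|b|+|\mu|)+r^2(\|A-I\|+\|\Sigma-I\|)=1. \tag{6}$$

It suffices to show $r^2\ge c\log(1/\eta)$. Suppose instead that $r^2/\log(1/\eta)\to0$ along a sequence of instances. In this section $n$ indexes that sequence and is often omitted, and we pass to subsequences freely.

Since $r$ is bounded below, $\eta\to0$. Every positive power of $\eta$ is *negligible*, meaning $O(e^{-Cr^2})$ for every $C$.

*Step 1: $r\to\infty$.* Otherwise, let the parameters converge and let $\nu/\phi$ converge weak-\* in $L^\infty$. The limit satisfies (2) exactly, with $\gamma=\phi$. By Proposition 1, the limiting $T$ preserves $\nu$ or $\phi-\nu$. By (F) it is the identity, and then $\gamma'=\phi$. This contradicts (6).

*Step 2: a scaling limit.* Since $T$ is close to the identity, its logarithm defines real powers of $T$. Put $\Phi^n_t(\xi)=r^{-1}T^{r^2t}(r\xi)$. By (6), this is the flow of an affine vector field $u_n(\xi)=H_n\xi+v_n$ with bounded coefficients, where $H_n=r^2\log A$. We may assume that

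$$u_n(\xi)\to u(\xi)=H\xi+v,\qquad h_n(\xi):=\log\frac{\gamma'}{\phi}(r\xi)\to h(\xi),\qquad \log\frac{T\phi}{\phi}(r\xi)\to g(\xi):=\xi\cdot u(\xi).$$

Here $g$ and $h$ are real polynomials of degree at most two that vanish at zero, and $(u,h)\ne(0,0)$ by (6). As $H$ is lower triangular, $g=0$ only if $u=0$. Let $\Phi_t$ be the flow of $u$. We extend flows and polynomials to complex arguments, with a bilinear dot product.

For integers $j_1<j_2$ of size $O(r^2)$, the identity $\phi-\gamma'=\nu-T\nu+\rho$ gives

$$\sum_{j_1\le j<j_2}T^j(\phi-\gamma')=T^{j_1}\nu-T^{j_2}\nu+\sum_{j_1\le j<j_2}T^j\rho.$$

The Gaussian densities involved have uniformly bounded gradients, because the $A^{\pm j}$ are bounded. Averaging over a cube of side $\eta^{1/(m+1)}$ and using $0\le\nu\le\phi$, we obtain

$$-T^{j_2}\phi\ \le\sum_{j_1\le j<j_2}T^j(\phi-\gamma')\ \le\ T^{j_1}\phi \tag{7}$$

at every point, up to a uniform negligible error $O(r^2\eta^{1/(m+1)})$. Take $(j_1,j_2)=(0,1)$ and $(0,2)$, evaluate at $r\xi$, and divide by $\phi(r\xi)$. In the limit,

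$$e^h\le1+e^g,\qquad 1\le e^{h-g}+e^h\qquad\text{on }\mathbb R^m. \tag{8}$$

If $u=0$, then (8) makes $h$ bounded and hence zero. So $u\ne0$ and $g\neq0$.

*Step 3: reduction to three cases.* Suppose $H+H^\top$ is semidefinite and nonzero. Then $\operatorname{tr}H\ne0$, so $A$ has a positive eigenvalue $\lambda$ with $|\lambda-1|\ge cr^{-2}$. Project all measures by $x\mapsto w\cdot x$, where $w$ is a unit left eigenvector for $\lambda$. The map $T$ induces $t\mapsto\lambda t+w\cdot b$, the hypotheses are preserved, and the new value of $r$ is at most a constant times the old one. This gives a counterexample sequence in dimension one, to which Steps 1 and 2 apply. We may therefore assume one of the following:

- (i) $H=0$;
- (ii) $H+H^\top$ is indefinite;
- (iii) $m=1$ and $H\ne0$.

*Step 4: complex zeros.* We prove the following claim.

**Claim.** There is a nonempty connected set $Z\subset\{\zeta\in\mathbb C^m:g(\zeta)=2\pi i\}$ with two properties.

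1. A real polynomial of degree at most two that vanishes on $Z$ and at zero is identically zero.
2. Let $w_n\ge r^{-2}$, and suppose $F_n=(e^{h_n}-1)/w_n$ satisfies $|F_n(\zeta)|\le Ce^{C|\zeta|^2}$ and converges locally uniformly to $F$. Then $F=0$ on $Z$.

*Cases (i) and (ii).* For real $\xi$, let

$$\Psi(t)=-\tfrac12\,\Phi_t\xi\cdot\Phi_t\xi+2\pi it,\qquad\text{so that}\qquad\Psi'(t)=2\pi i-g(\Phi_t\xi).$$

We first find $t_0>0$ and an open ball $U\subset\mathbb R^m$ as follows. For $\xi\in U$, the function $\Psi$ has a nondegenerate critical point $t^*(\xi)$, analytic in $\xi$, and

$$\operatorname{Re}\{\Psi(t)-\Psi(t^*)\}\le-c|t-t^*|^2 \tag{9}$$

on the two nearly horizontal segments joining $t^*$ to $-t_0$ and $t_0$.

In case (i), $\Psi$ is quadratic with $\Psi''=-|v|^2$. Any ball $U$ and a large $t_0$ will do.

In case (ii), write $H=S+W$ with $S$ symmetric and $W$ skew. Take unit eigenvectors $v_\pm$ of $S$ with eigenvalues $\lambda_+>0>\lambda_-$, and put $\xi_0=\lambda_+^{-1/2}v_+\pm|\lambda_-|^{-1/2}v_-$. Then $\xi_0\cdot H\xi_0=0$. The quantity $W\xi_0\cdot S\xi_0$ changes sign with the choice of $\pm$, so for one choice

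$$H\xi_0\cdot S\xi_0=|S\xi_0|^2+W\xi_0\cdot S\xi_0>0.$$

The function $-\frac12e^{tH}\xi_0\cdot e^{tH}\xi_0$ thus has a critical point at zero, with negative second derivative. It is the locally uniform limit of $K^{-2}\Psi$ when $K\to\infty$ and $\xi/K\to\xi_0$. Choose $t_0$ small, then $K$ large, and let $U$ be a small ball about $K\xi_0$. Then $\Psi$ has a critical point with $|t^*|$ much smaller than $t_0$, and $\Psi''$ is within a small relative error of a negative constant on $|t|\le2t_0$. This gives (9).

Fix $\xi\in U$ and put $J=\lfloor t_0r^2\rfloor$. Apply (7) with $(j_1,j_2)=(1-J,1+J)$ at the point $T^\theta(r\xi)$, multiply by $e^{2\pi i\theta}(\det A)^\theta$, and integrate over $\theta\in[0,1]$. Since $(T^{-j}f)(x)=f(T^jx)(\det A)^j$, the sum and the integral combine into one integral along the orbit. Defining $\Psi_n$ like $\Psi$ but with $\Phi^n$, and dividing by $w_n$, we get

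$$\left|\int_{-J/r^2}^{J/r^2}e^{r^2\Psi_n(t)}F_n(\Phi_t^n\xi)\,e^{t\operatorname{tr}H_n}dt\right|\le e^{r^2\{\max\operatorname{Re}\Psi(\pm t_0)+o(1)\}}. \tag{10}$$

The integrand is entire. Move the contour to the two segments through the critical point $t_n^*\to t^*$ of $\Psi_n$. For large $n$, (9) holds there for $\Psi_n$, with a smaller $c$. Substitute $t=t_n^*+t'/r$ and use dominated convergence. The integral equals

$$r^{-1}e^{r^2\Psi_n(t_n^*)}\{c'F(\Phi_{t^*}\xi)+o(1)\},\qquad c'=e^{t^*\operatorname{tr}H}\{-2\pi/\Psi''(t^*)\}^{1/2}\ne0.$$

By (9), $\operatorname{Re}\Psi(t^*)>\operatorname{Re}\Psi(\pm t_0)$, so (10) forces $F(\Phi_{t^*}\xi)=0$. This proves property 2 for $Z=\{\Phi_{t^*(\xi)}\xi:\xi\in U\}$.

For property 1, let $P$ be such a polynomial. The map $\xi\mapsto\Phi_{t^*(\xi)}\xi$ extends holomorphically near $U$, and its composition with $P$ vanishes identically. If $\zeta$ is close to $\Phi_{t^*(\xi)}\xi$ and $g(\zeta)=2\pi i$, then $\zeta$ is the image of $\Phi_{-t^*(\xi)}\zeta$, by local uniqueness of the critical point. So $P$ vanishes on an open part of the hypersurface $g=2\pi i$.

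The polynomial $g-2\pi i$ is irreducible. This is clear in case (i). In case (ii), two affine factors would have independent linear parts, and hence a common zero. That zero would be a critical point of $g$ with value $2\pi i$, whereas the critical values of a real quadratic polynomial are real.

It follows that $g-2\pi i$ divides $P$. In case (ii) the quotient is constant, and it vanishes because $P(0)=0$. In case (i), $P(0)=0$ makes the quotient a linear form $l$. Both $gl$ and $2\pi il$ must then be real, so $l=0$.

*Case (iii).* Let $r\xi_n^\circ$ be the fixed point of $T$. Then $\xi_n^\circ\to\xi^\circ=-v/H$, and $g(\xi)=H\xi(\xi-\xi^\circ)$. The bounded function

$$\chi(x)=\mathbf 1\{x>r\xi_n^\circ\}\exp\{2\pi i\log(x-r\xi_n^\circ)/\log A\}$$

is $T$-invariant, so $\int\chi\,d(\phi-\gamma')=\int\chi\,d\rho$. On the interval $\eta<x-r\xi_n^\circ<1/\eta$, the variation of $\chi$ is $O(r^2\log(1/\eta))$. The rest of its support contributes $O(\eta)$, since $\rho$ has a bounded density and Gaussian tails. Integration by parts shows that $\int\chi\,d\rho$ is negligible. Hence so is

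$$\int_{\xi_n^\circ}^\infty e^{r^2\Psi_n(\xi)}F_n(\xi)\,d\xi,\qquad\text{where now}\quad\Psi_n(\xi)=-\frac{\xi^2}2+\frac{2\pi i}{H_n}\log(\xi-\xi_n^\circ).$$

The critical points of the limit $\Psi$ solve $g(\zeta)=2\pi i$. One root $\zeta^*$ has $\operatorname{Re}\zeta^*>\xi^\circ$ and imaginary part $\omega$ of the same sign as $H$. Consider the contour going vertically from $\xi^\circ$ to $\xi^\circ+i\omega$, and then horizontally through $\zeta^*$ to infinity. On the vertical part,

$$\operatorname{Re}\Psi(\xi^\circ+it)=\{t^2-(\xi^\circ)^2\}/2-\pi^2/|H|$$

increases with $|t|$. On the horizontal part,

$$\frac d{dt}\operatorname{Re}\Psi(t+i\omega)=-t+\frac{2\pi\omega/H}{(t-\xi^\circ)^2+\omega^2},$$

which vanishes at $\operatorname{Re}\zeta^*$ and has derivative at most $-1$. So (9) holds on this contour, about $\zeta^*$, and uniformly on the corresponding contours for $\Psi_n$.

We may deform to these contours, because the integrand is bounded near the branch point and has Gaussian decay in horizontal strips. The saddle point calculation above then gives $F(\zeta^*)=0$. Take $Z=\{\zeta^*\}$. Property 1 holds because $0$, $\zeta^*$ and $\overline{\zeta^*}$ are distinct. The claim is proved.

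*Step 5: conclusion.* Apply the claim with $w_n=1$. Then $e^h=1$ on $Z$, so $h=2\pi ik$ on $Z$ for a single integer $k$. Property 1 gives $h=kg$. As $g$ is unbounded, (8) forces $k\in\{0,1\}$.

Replacing $(T,\nu,\gamma')$ by $(T^{-1},\phi-\nu,T^{-1}\gamma')$, with the same $r$, replaces $\rho$ by $T^{-1}\rho$ and $(u,h)$ by $(-u,h-g)$. Step 4 applies equally to the new sequence, so we may assume $h=0$.

Now put $w_n=r|\mu|+r^2\|\Sigma-I\|$, which tends to zero. Suppose $w_n\ge r^{-2}$ along a subsequence. Along a further subsequence, $(e^{h_n}-1)/w_n$ converges to a nonzero real polynomial of degree at most two that vanishes at zero. This contradicts the claim. Hence $|\mu|+\|\Sigma-I\|=O(r^{-3})$.

Integrating over half-spaces and using the Gaussian tails shows that the first two moments of $\rho$ are $O(\sqrt\eta)$. The first two moments of $T\nu$ and $\nu$ therefore differ by $O(r^{-3})$. Let $V$ be the covariance matrix of the normalized $\nu$. Its eigenvalues are bounded above and below, because that law has density at most $\phi/\alpha_0$. We have $AVA^\top=V+O(r^{-3})$, and the Cholesky factor of $AVA^\top$ is $A$ times that of $V$. Since the Cholesky factorization is locally Lipschitz, $A=I+O(r^{-3})$. Comparing means gives $b=O(r^{-3})$. Thus $u=0$, contradicting Step 2. □

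### S.4. A least favourable pair

**Lemma S.1.** *There are absolute constants $\Delta_0,C>0$ with the following property. For $0<|\Delta|\le\Delta_0$ and $0<a\le3/4$, one can choose hidden propensity scores in the scalar models*

$$P:\ y=\varepsilon+\Delta z,\qquad\qquad P':\ y=\varepsilon+a\Delta,$$

*so that the laws of $(y,z)$ satisfy $\chi^2(P'\|P)\le Ca^2|\Delta|^{-1}e^{-4\pi^2/\Delta^2}$. The two models have the same treated fraction. It is continuous in $a$ and differs from $a$ by at most $Cae^{-2\pi^2/\Delta^2}$.*

*Proof.* By reflection, take $\Delta>0$. Put $Tx=x+\Delta$, $\gamma'=\phi(\cdot-a\Delta)$ and $f=\phi-\gamma'$. The function $f$ is positive to the left of $x_0=a\Delta/2$ and negative to its right. Define

$$\nu(x)=\sum_{j\ge0}f(x-j\Delta)\quad(x<x_0),\qquad \nu(x)=-\sum_{j\ge1}f(x+j\Delta)\quad(x\ge x_0).$$

Then $\nu\ge0$. Regrouping terms,

$$\phi(x)-\nu(x)=\begin{cases}\sum_{j\ge0}\{\phi(x-(j+a)\Delta)-\phi(x-(j+1)\Delta)\},&x<x_0,\\[2pt] \sum_{j\ge0}\{\phi(x+j\Delta)-\phi(x+(j+1-a)\Delta)\},&x\ge x_0.\end{cases}$$

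Every term is nonnegative, so $\nu\le\phi$. On $E=[x_0,x_0+\Delta)$, the second sum is $(1-a)\phi(0)+o(1)$ as $\Delta\to0$, uniformly in $a$. It is thus bounded below by a positive constant.

The defect $\rho=f-\nu+T\nu$ vanishes outside $E$. On $E$, Poisson summation gives

$$\rho(x)=\sum_{j\in\mathbb Z}f(x+j\Delta)=\frac1\Delta\sum_{k\ne0}e^{-2\pi^2k^2/\Delta^2}e^{2\pi ikx/\Delta}(1-e^{-2\pi ika}),$$

so $|\rho|\le Ca\Delta^{-1}e^{-2\pi^2/\Delta^2}$. For small $\Delta_0$, it follows that $\gamma'-T\nu=\phi-\nu-\rho\ge0$.

In $P$, treat with probability $(\nu/\phi)(\varepsilon)$. In $P'$, treat with probability $(T\nu/\gamma')(y)$. The treated outcomes have subdensity $T\nu$ in both models. The control subdensities are $\phi-\nu$ and $\phi-\nu-\rho$. Hence $\chi^2=\int_E\rho^2/(\phi-\nu)$, which obeys the stated bound. The assertions on the treated fraction follow from $\int x\rho(x)\,dx=\Delta(\int\nu-a)$. □

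### S.5. Proof of Proposition 4

*Small marginals satisfy the model.* By (1) we may take $\varepsilon(0)=\varepsilon(1)=\varepsilon$. Let $K$ contain the structural targets and their parents in both graphs, so that $|K|\le s(2d+1)$. Subtracting the structural equations,

$$L_1^\top\{y(1)-y(0)\}=\text{constant}+(L_0-L_1)^\top y(0)+(D_1^{1/2}-D_0^{1/2})\varepsilon.$$

The right side is an affine function of $y_K(0)$, because $\varepsilon_j$ is an affine function of $y_j(0)$ and its parents. So for any $J\supseteq K$, the triangular map $G_1G_0^{-1}$ restricts to a triangular map taking $y_J(0)$ to $y_J(1)$. By uniqueness of the Cholesky factor,

$$y_J(k)=\mu_{k,J}+C_k\tilde\varepsilon,\qquad k=0,1,$$

with a common standard Gaussian $\tilde\varepsilon$, where $C_k$ is the Cholesky factor of $\operatorname{Cov}y_J(k)$. Thus $(y_J,z)$ follows model (1) with known ordering.

*The estimator.* Put $m=(2s+1)(2d+1)$ and $\eta=(\log q/n)^{1/4}$. Consider the events $\{z=k,\,y_J\in P\}$, where $|J|\le m$ and $P$ is an intersection of at most $2m$ half-spaces. Fix a countable subfamily of $\mathcal M$ whose observed laws are dense in total variation. Select its first member whose probabilities of all these events are within $\eta/4$ of the empirical frequencies, and report its parameters. If there is no such member, report arbitrary values.

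For fixed $(J,k)$ the events form a Vapnik–Chervonenkis class of bounded dimension, so the expected uniform deviation is at most $C/\sqrt n$ [20, Section 2.14]. By the bounded differences inequality and a union bound, all true probabilities are within $\eta/8$ of the frequencies, except with probability at most

$$2q^m\exp(-cn\eta^2)\le e^{-c'\sqrt n}.$$

Here we used $n\eta^2=\sqrt{n\log q}$ and $n\geq C\log q$. Outside this exceptional event a member is selected, and it agrees with the true law to within $\eta/2$ on every event considered.

*Parts (a) and (b).* Fix $j$ and $k$. Let $J$ consist of $K$, the corresponding set $\hat K$ of the selected model, node $j$, and its parents in $\mathcal D_k$ and $\hat{\mathcal D}_k$. Then $|J|\le m$, and both models restrict to $J$.

Form the triangular maps $M_0,M_1$ of Section S.2 for the two restricted models. Equation (5) holds up to $\eta$ in $\|\cdot\|_{\mathcal P}$, and all parameters in it are bounded in terms of $\kappa$ and $m$. Apply Proposition 3 with $\gamma'=M_0^{-1}\phi$ and $T=M_0^{-1}M_1$. Since the linear part of $M_0^{-1}$ is the Cholesky factor of the covariance of $\gamma'$, both $M_0$ and $M_1$ have linear part $I+O(1/\ell)$ and translation $O(\ell^{-1/2})$.

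On $J$, the two models therefore have covariances within $O(1/\ell)$ and means within $O(\ell^{-1/2})$. In each model, the weights and error variance of node $j$ are those of the regression of $y_j(k)$ on its predecessors in $J$. These are Lipschitz functions of the well-conditioned covariance matrix. This proves (a), and (b) follows once $C/\ell<\beta/4$.

*Part (c).* Let all nodes not mentioned be independent standard Gaussians, unaffected by the treatment. For the ATE, apply Lemma S.1 at node 1, with $a=1/2$ and $\Delta=\pi/\sqrt{\log n}$. The two effects differ by $\Delta$ while $n\chi^2\to0$, so the laws of the samples merge in total variation.

For the weights, let $y_1=\varepsilon_1$, and compare

$$y_2=2\beta zy_1+\varepsilon_2\qquad\text{with}\qquad y_2=\beta y_1+\varepsilon_2.$$

Given $y_1$ with $|y_1|\le\beta^{-1/2}$, assign treatment by Lemma S.1 with $a=1/2$ and $\Delta=2\beta y_1$. Otherwise use a fair coin. For small $\beta$, both models lie in $\mathcal M$ and satisfy the separation conditions in (b). Their control graphs differ, and their weights differ by $\beta$ in each group. Their squared Hellinger distance is at most

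$$\sup_{0<\Delta\le2\sqrt\beta}C\Delta^{-1}e^{-4\pi^2/\Delta^2}+2\Pr(|\varepsilon_1|>\beta^{-1/2})\le Ce^{-1/(2\beta)}.$$

If $n\le e^{1/(4\beta)}$ and $\beta$ is small, the laws of the samples are within $1/4$ in total variation. Any test between them then errs with probability at least $3/8$ under one of the two. This proves the assertion on exact recovery, and the choice $\beta=1/(4\log n)$ proves the one on $L_k$. □

### S.6. Proof of Proposition 5

*Retained values are close to each other.* Let $\delta'$ and $\delta'+\Delta$ be retained, and suppose $t=2\pi/\Delta$ lies in $(0,\tau]$. Since each $z_i$ is an integer,

$$\psi_{\delta'+\Delta}(t)=e^{2\pi in_1/n}\,\psi_{\delta'}(t).$$

The two arguments are at circular distance $2\pi n_*/n$, so they cannot both have modulus below $\pi n_*/n$. The retained set therefore has diameter at most $2\pi/\tau$, for every dataset.

*The true value is retained.* Let $N\to\infty$. Then $n_*/(n\alpha)\to1$ in probability. So $\tau^2/\log N\to1$ in probability, and with probability tending to one

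$$\tau^2\le\tau_0^2:=\log N-2\log\log N+1.$$

The variables $y_i-\delta z_i-\mu$ are independent $N(0,\sigma^2)$. Let $R(t)$ be the difference between their empirical and true characteristic functions. Then $R(0)=0$ and $\mathbb E|R'(t)|\le n^{-1/2}$. Centering at the sample mean adds an error of at most $t|\sigma\bar\varepsilon|$. Hence

$$\mathbb E\sup_{0\le t\le\tau_0}|\psi_\delta(t)-e^{-\sigma^2t^2/2}|\le2\tau_0/\sqrt n.$$

The relative error on $[0,\tau_0]$ is thus $O_P(\tau_0e^{\tau_0^2/2}/\sqrt n)=O_P(\alpha/\sqrt{\log N})$, which is $o_P(n_*/n)$. So $\delta$ is retained with probability tending to one, and then $|\hat\delta-\delta|\le\pi/\tau$. All these bounds are uniform over (3).

*Lower bounds.* For small $\Delta$, continuity gives $a\in[\alpha/2,3\alpha/2]$ for which the treated fraction in Lemma S.1 is exactly $\alpha$. The two models have effects $\Delta$ and $0$, and

$$n\chi^2(P'\|P)\le CN\Delta^{-1}e^{-4\pi^2/\Delta^2}.$$

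If $N\to\infty$, take $\Delta=(2-c)\pi/\sqrt{\log N}$. The bound tends to zero, so under one of the two models any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$. If $N$ is bounded along a subsequence, a small fixed $\Delta$ keeps the laws of the samples within $1/2$ in total variation. This excludes uniform consistency. □

### S.7. Proof of Proposition 6

Let the estimator minimize, over pairs $(G_0',G_1')$ in the compact set,

$$\sup_{|t|\le1}\left|\frac1n\sum_{l=1}^n\exp\{it\cdot G_{z_l}'^{-1}(y_l)\}-e^{-|t|^2/2}\right|.$$

The summands form a finite-dimensional Lipschitz class with a square-integrable Lipschitz constant. The criterion is therefore uniformly within $O_P(n^{-1/2})$ of its population version [20, Sections 2.7 and 2.14]. If the population criterion vanishes, analyticity shows that $G_z'^{-1}(y)$ is standard Gaussian, and Proposition 2(a) gives $G_k'=G_k$. By compactness, it remains to show that the derivative of the population characteristic function with respect to the parameters is injective at the truth.

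Write $G_k'^{-1}G_k=\mathrm{id}+u_k$, where coordinate $u_{kj}$ is an affine function of $\varepsilon_1,\dots,\varepsilon_j$. The derivative in direction $(u_0,u_1)$ is

$$t\mapsto\mathbb E\{it\cdot u_z(\varepsilon)\,e^{it\cdot\varepsilon}\}.$$

Suppose it vanishes for $|t|\le1$, and hence for all $t$. If the direction is nonzero, let $j$ be the first index with $(u_{0j},u_{1j})\ne(0,0)$. Taking $t$ supported on the first $j$ coordinates, uniqueness of Fourier transforms gives

$$u_{0j}=e_j\,(u_{0j}-u_{1j})\quad\text{almost surely},\qquad e_j=\Pr(z=1\mid\varepsilon_1,\dots,\varepsilon_j).$$

Thus $|u_{0j}|\le|u_{0j}-u_{1j}|$ everywhere, and the affine function $u_{0j}-u_{1j}$ is not identically zero. An affine function dominated in modulus by another is a constant multiple of it, so $e_j$ is constant. Then $z$ is independent of $\varepsilon_1$, contrary to the assumption.

The population criterion is therefore bounded below by a positive multiple of the distance to the true parameters, which gives the rate $n^{-1/2}$. □
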